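# Reproduction of Long Drawings by a Single Dynamics Based Primitive: A Square Root Law for the Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *moveme* is an elementary motion generated by a stable linear system, and a drawing can be described as a word whose letters are movemes. We ask how long a word a single moveme can draw when the path of the pen is observed but its timing is not. On a bounded canvas and at any fixed accuracy in Fréchet distance, every drawing of length $N$ is reproduced by one moveme of order $\sqrt N(\log N)^{o(1)}$. At accuracy $1/100$, most binary words of $N$ letters require order at least a constant times $\sqrt N$. The factor between these bounds is left open. If the letters come from a fixed finite alphabet of Lipschitz strokes that start and end at a common position, the moveme can also respect the timing within each letter and only add pauses. The saving requires complex eigenvalues and a long time: at these orders and at unit pen speed, most binary words need a duration of at least $\exp(N^{1/2-o(1)})$.

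**Keywords:** motion primitives, signal segmentation, model order, exponential polynomials, Fréchet distance

## 1 Introduction

Describing a complex motion as a sequence of simple ones is useful as long as a sequence can be told apart from a single element. In (Del Vecchio *et al.*, 2003) the elements, called movemes after (Bregler, 1997), are generated by asymptotically stable linear systems with a step input. That paper proves, under a minimality assumption, that the output of one moveme cannot be segmented. Its drawing experiments show that the distinction is less clear at finite accuracy. A corner made of two strokes is fitted acceptably by one model, and square windows are sometimes taken for circles. The authors add terms and tests to their algorithm to handle these cases, and they use pauses as evidence that a segment has ended. They also propose moving to models of higher dimension.

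How many letters can one moveme of order $n$ imitate? Its output has $O(n)$ real parameters, so one expects about $n$. Known results on the memory of linear systems point the same way. The short-term memory of a driven linear network scales with its dimension (White *et al.*, 2004), although longer inputs can be recovered if they are sparse (Charles *et al.*, 2014). Over a horizon of polynomial length, the Vapnik–Chervonenkis dimension of linear recurrent classifiers exceeds their order by at most a logarithmic factor (DasGupta and Sontag, 1996). In all these works the clock is prescribed, whereas a pen stroke on paper does not record a clock. A change of time is known to improve the convergence of Fourier series (Kahane and Katznelson, 1983), but we know of no earlier result that uses one to draw arbitrary curves with a sublinear number of modes.

We show that at fixed accuracy the answer is $n^{2-o(1)}$, and that a constant times $n^2$ cannot be exceeded. Thus an arbitrary long drawing is, to the width of the pen, the output of one autonomous linear system whose order is close to the square root of the length. Square root laws for memorization are known for deep nonlinear networks, which extract bits from their weights (Vardi *et al.*, 2022). In our setting there is no nonlinearity, not even a threshold at the output, and the pen must stay near the drawing at every instant.

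The idea is to let time run through all candidate certificates of statements such as "the $k$th letter is $a$". The oscillators cancel at false certificates and add up at true ones. Certificates of about $\sqrt N$ bits are obtained by arranging the data in a square, as in (Aaronson and Wigderson, 2009). We also borrow the random subset test of (Arora *et al.*, 1998), Chebyshev amplification (Nisan and Szegedy, 1994), two-level counters (Jacobson, 1989), interpolation by Riesz products (Drury, 1970), random sampling of Fourier expansions (Bruck and Smolensky, 1992) and loop erasure (Lawler, 1980). The lower bound counts sign patterns, as in (DasGupta and Sontag, 1996). Its new part is a reduction that removes every assumption on the time horizon and on the eigenvalues.

Section 2 gives the definitions and Section 3 poses the problem. Section 4 states and proves the theorems, using lemmas that are proved in the appendix.

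## 2 Drawings, Movemes and Conditions

This section introduces the order of a drawing and the tool by which logical conditions are turned into sums of sinusoids. We use the maximum norm on $\mathbb R^d$ and write $e(\theta)=\exp(2\pi\mathrm i\theta)$.

### 2.1 Definitions and model class

By a *moveme of order $n$* we mean an output $y:[0,T]\to\mathbb R^d$ of

$$\dot x=Ax+b,\qquad y=Cx,\qquad x\in\mathbb R^n, \tag{1}$$

with $A$ Hurwitz. The initial state and the duration $T$ are arbitrary. This is the model class of (Del Vecchio *et al.*, 2003) with a matrix $C$ that reads off the pen position, which in their experiments is two of the four states.

**Definition 2.1.** A *drawing* is a continuous curve $w$ in $[-1,1]^d$, defined on a compact interval. The *Fréchet distance* between two curves is

$$d_F(w,y)=\inf_{\varphi,\psi}\ \max_{0\le s\le1}\|w(\varphi(s))-y(\psi(s))\|,$$

where $\varphi$ and $\psi$ are continuous nondecreasing maps of $[0,1]$ onto the two domains. We denote by $\nu_\varepsilon(w)$ the least order of a moveme $y$ with $d_F(w,y)\le\varepsilon$.

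This distance ignores speed but respects the sequence of the strokes. A word of $N$ letters of bounded length is a drawing of length $O(N)$.

**Definition 2.2.** For $\sigma\in\{-1,1\}^N$, the *binary word* $w_\sigma$ is the polygon on the first coordinate axis with successive vertices $0,\sigma_1,0,\sigma_2,\dots,\sigma_N,0$.

Each of the $2N$ edges of $w_\sigma$ is a moveme of order one.

**Proposition 2.1.** *If $A$ has only real eigenvalues and $d_F(w_\sigma,y)<1/2$, then $n>N$.*

*Proof.* The first component $y_1$ has an interior extremum during each letter, so $\dot y_1$ has at least $N$ zeros. It is a nonzero exponential polynomial with at most $n$ real exponents, counted with multiplicity. By Rolle's theorem it has at most $n-1$ zeros. □

### 2.2 Weights and conditions

We consider functions of $p\ge0$ *labels* $\mu_s\in\{1,\dots,m_s\}$ and of a vector $u\in\mathbb Z^r$, whose components we call *registers*.

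**Definition 2.3.** An *atom* is a function $\alpha\,a_1(\mu_1)\cdots a_p(\mu_p)\,e(\theta\cdot u)$, where $\theta\in[0,1)^r$, $|\alpha|\le1$, and the $a_s$ are arbitrary complex functions with $|a_s|\le1$. A function has *weight at most $K$* if it is $K$ times the expectation of a random atom.

Bounds on the weight add under sums and multiply under products. They are preserved by averaging and by translating $u$.

**Definition 2.4.** A *linear condition* is an equation $Lu=\phi_0+\phi_1(\mu_1)+\dots+\phi_p(\mu_p)$, with an integer matrix $L$, an integer vector $\phi_0$ and arbitrary integer vector valued functions $\phi_s$. A *selection condition* involves tuples of registers $z,X_1,\dots,X_J$ of equal length and a function $\kappa$ from the values of one label $\mu_s$ to $\{1,\dots,J\}$. It requires

$$X_{\kappa(\mu_s)}=z,\qquad X_j=0\quad\text{for } j\ne\kappa(\mu_s).$$

Several linear conditions together form one linear condition. Its indicator has weight at most one, since it is the average over $\theta$ of $e\big(\theta\cdot(Lu-\phi_0-\sum_s\phi_s(\mu_s))\big)$.

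## 3 Problem Statement

Fix $d$ and $\varepsilon$. We wish to determine how the largest value of $\nu_\varepsilon(w)$, over drawings of length at most $N$, grows with $N$.

A linear bound is immediate. Traversing $w$ forward and backward at speed at most one gives a Lipschitz function of period $2N$. By Jackson's theorem it is approximated by a trigonometric polynomial of degree $O(N/\varepsilon)$, and a slight damping makes this a moveme. Proposition 2.1 shows that linear growth cannot be improved with real eigenvalues.

With complex eigenvalues it is not obvious that the order must grow at all. Each frequency has infinitely many digits, and the duration is unlimited. We therefore need both a way to use these digits and a bound on how many of them can affect the drawing.

## 4 Main Result

**Theorem 4.1.** *For every $d$ and $0<\varepsilon<1$ there is a constant $c$ with the following property. Every drawing of length at most $N$, where $N\ge16$, is within Fréchet distance $\varepsilon$ of a moveme of order*

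$$n\le\sqrt N\,\exp\big(c\sqrt{\log\log N}\big). \tag{2}$$

*The moveme can be chosen with $\|\dot y\|\le1$ and duration*

$$T\le\exp\big(c\sqrt N\log\log N\big). \tag{3}$$

For strokes that return to a rest position, the only change of time needed is the insertion of pauses.

**Theorem 4.2.** *Let $\beta_1,\dots,\beta_P:\mathbb R\to\mathbb R^d$ be Lipschitz functions that vanish outside $(0,1)$, and let $0<\varepsilon<1$. There is a constant $c$, depending only on these data, with the following property. For every word $a_1\cdots a_N$ over $\{1,\dots,P\}$ with $N\ge16$, there are integers $0\le\tau_1<\dots<\tau_N<T$ and a moveme satisfying (2) and (3) such that*

$$\Big\|y(t)-\sum_{k=1}^N\beta_{a_k}(t-\tau_k)\Big\|\le\varepsilon,\qquad 0\le t\le T.$$

The last theorem shows that the exponent $1/2$ in (2) is optimal, and that at such orders the exponent $1/2$ in (3) is optimal too.

**Theorem 4.3.** *There is an absolute constant $c$ such that the following hold for all $n\ge1$, $N\ge2$ and $T>0$.*

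*(i) At most $\exp(cn(n+\log N))$ binary words of $N$ letters satisfy $\nu_{1/100}(w_\sigma)\le n$.*

*(ii) At most $(T+2)^{cn}$ of them are within distance $1/100$ of a moveme with order at most $n$, duration at most $T$ and $\|\dot y\|\le1$.*

*In particular, all but $2^{N/2}$ of the $2^N$ binary words satisfy $\nu_{1/100}(w_\sigma)\ge c'\sqrt N$, with an absolute constant $c'>0$.*

### 4.1 Intermediate results and proof of the upper bounds

**Lemma 4.1.** *Fix integers $\Delta,L\ge1$, and let $f:\{0,1,\dots\}\to\mathbb Z^L$ satisfy $\|f(0)\|\le\Delta$ and $\|f(k+1)-f(k)\|\le\Delta$ for all $k$. For large $N$ there is a system of one linear condition and $O(\log\log N)$ selection conditions with these properties.*

*(i) It has three labels, each with at most $\lceil\sqrt N\rceil$ values, and $O(\sqrt N\log\log N/\log N)$ registers.*

*(ii) Its solutions are $s_0,\dots,s_{N'-1}$ for some $N'>N$. In $s_k$ the last register holds $k$, and $L$ fixed registers hold $f(k)$.*

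*(iii) All registers of all solutions are $O(N)$ in absolute value.*

*The threshold for $N$ and the constants depend only on $\Delta$ and $L$.*

We call $s_k$ the *certificate* of $k$. There is exactly one for each $k$, which matters because a second one would make the pen repeat a stroke.

**Lemma 4.2.** *Let $\Sigma$ be the solution set of one linear condition and $q\ge1$ selection conditions in $p$ labels and $r$ registers. Let $\Sigma^*\subset\mathbb Z^{p+r}$ be obtained by replacing each label $\mu$ by the integer $4^\mu$. For $0<\eta\le1/2$ there is a function $F$ on $\mathbb Z^{p+r}$ with*

$$F=1\ \text{ on }\Sigma^*,\qquad |F|\le\eta\ \text{ elsewhere}, \tag{4}$$

*and with weight at most $\exp(c\sqrt q)$, where $c$ depends only on $p$ and $\eta$.*

The weight does not depend on the number of registers or on the data stored in the conditions. The next lemma places all the registers on one time axis.

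**Lemma 4.3.** *Let $F$ be a function on $\mathbb Z^r$ of weight at most $K$ that satisfies (4) for a set $\Sigma^*$ and some $\eta\le1/2$. Let $H_1,\dots,H_r$ be positive integers with $\sum_s|u_s|/H_s\le\eta$ on $\Sigma^*$. Let $\Pi:\mathbb Z^r\to\mathbb Z$ be additive and injective on the box $\{|u_s|<H_s\text{ for all }s\}$. Then there is a function $G$ on $\mathbb Z$ of weight at most $K$ with $|G-\mathbf 1_{\Pi(\Sigma^*)}|\le\eta$.*

**Lemma 4.4.** *Let $S\subset\mathbb Z$, and let $G$ have weight at most $K$, where $K\ge1$, and satisfy $|G-\mathbf 1_S|\le\eta$. Let $\beta:\mathbb R\to\mathbb R^d$ be Lipschitz, vanish outside $(0,1)$ and satisfy $\|\beta\|\le B$. For every integer $T\ge2$ there is a real sum of sinusoids $y$ with $O(K^4\log T)$ frequencies such that*

$$\Big\|y(t)-\sum_{\tau\in S}\beta(t-\tau)\Big\|\le(2B+1)\eta,\qquad 0\le t\le T.$$

*Moreover $\|y\|$ and $\|\dot y\|$ are $O(K)$ on $\mathbb R$. The constants depend only on $\eta$ and $\beta$.*

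Thus a set of small weight can trigger a stroke at each of its points, at a cost logarithmic in the horizon. A general drawing does not return to a rest position, so we first decompose it into nested loops that do.

An *excursion* with *base* $v_0$ is a sequence $v_0,v_1,\dots,v_m=v_0$, with $m\ge2$, in which consecutive terms differ and $v_0$ is not among $v_1,\dots,v_{m-1}$.

**Lemma 4.5.** *Every excursion of $m$ steps in a set of $D$ elements has a skeleton $p_0,p_1,\dots,p_l=p_0$, with $p_0=v_0$ and $p_0,\dots,p_{l-1}$ distinct, such that the excursion is obtained by inserting at each corner $p_j$, $1\le j<l$, a possibly empty list of excursions with base $p_j$. Repeating the decomposition on the inserted excursions gives an ordered tree with at most $m$ nodes and depth less than $D$.*

*Proof of Theorem 4.1.* Constants depend only on $d$ and $\varepsilon$, and we may assume that $N$ is large. We proceed in three steps: we encode the drawing by a tree, we assign a time interval to each node, and we synthesize the resulting signal.

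*Step 1.* Sample $w$ at arc length spacing at most $\varepsilon/8$, round the samples toward zero to the grid $(\varepsilon/8)\mathbb Z^d$, and delete consecutive repetitions. The resulting polygon $v_0,\dots,v_M$ has $M=O(N)$ and is within Fréchet distance $\varepsilon/4$ of $w$. Add to the grid points of the canvas a new symbol $*$, located at the origin, and let $D$ be the number of symbols. Apply Lemma 4.5 to the excursion $*,v_0,\dots,v_M,*$.

Number the nodes in depth-first order, the root being $0$, and let $h(k)$ be the depth of node $k$. The *type* of a node $k\ge1$ consists of its depth, its skeleton, and the index $j(k)$ of the corner of its parent at which it is inserted. There are $O(1)$ types, which we encode by positive integers. The root and all integers that are not nodes have type $0$.

Let $\rho_h(k)$ count the nodes of depth $h$ among $0,\dots,k$. For $h<h(k)$, the ancestor of $k$ at depth $h$ is the last node of that depth before $k$. Hence it is the unique node $k'$ of depth $h$ with

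$$\rho_h(k')=\rho_h(k). \tag{5}$$

Apply Lemma 4.1 to $f=(\text{type},\rho_1,\dots,\rho_{D-1})$, with $N$ replaced by a constant multiple that exceeds the number of nodes. Let $s_k^*\in\mathbb Z^r$ be the certificate of $k$ with its labels replaced by powers of four and with $k$ kept as the last coordinate.

Let $Q=O(1)$ bound the number of sequences of fewer than $D$ types, and put $\eta=\varepsilon/(20Q)$. Let $B_s\ge1$ bound the $s$th coordinate of the certificates in absolute value, with $B_s=\exp(O(\sqrt N))$ for the three labels and $B_s=O(N)$ otherwise. Define

$$H_s=\lceil DrB_s/\eta\rceil,\qquad \pi(u)=\sum_{s=1}^r u_s\prod_{s'<s}2H_{s'},\qquad Z=\prod_{s=1}^r2H_s. \tag{6}$$

On the box $|u_s|<H_s$, the first $s$ terms of $\pi(u)$ sum to less than $\frac12\prod_{s'\le s}2H_{s'}$ in absolute value, by induction on $s$. Therefore $\pi$ is injective on the box, $|\pi|<Z/2$ there, and $\pi(s_k^*)$ increases strictly with $k$. By Lemma 4.1,

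$$\log Z=O(\sqrt N\log\log N). \tag{7}$$

*Step 2.* For a node $k$ with skeleton $p_0,\dots,p_l$, define a Lipschitz function $\beta_k$ as follows. For $1\le j\le l$ it moves linearly from $p_{j-1}-p_0$ to $p_j-p_0$ on $[\frac{2j-2}{2D},\frac{2j-1}{2D}]$. It then stays constant on $[\frac{2j-1}{2D},\frac{2j}{2D}]$, which we call the $j$th *hold*. It is zero elsewhere. Thus $\beta_k$ vanishes outside $(0,1)$ and $\|\beta_k\|\le2$.

Put $U=4DZ$ and $\tau_0=0$. For a node $k$ with parent $k'$, put

$$\tau_k=U\tau_{k'}+(4j(k)-1)Z+\pi(s_k^*), \tag{8}$$

and define

$$Y(t)=\sum_k\beta_k\big(U^{h(k)}t-\tau_k\big),\qquad 0\le t\le1. \tag{9}$$

In the variable $U^{h(k)}t$, the $j$th hold of $k'$ is the interval $U\tau_{k'}+[(4j-2)Z,\,4jZ]$. By (8), the interval $[\tau_k,\tau_k+1]$ lies in the hold with $j=j(k)$. Children inserted at the same corner receive nonoverlapping intervals in the correct order, because $\pi(s_k^*)$ is an increasing sequence of integers.

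It follows by induction from the leaves that the terms of a node and its descendants, added to its base, trace its excursion with stops. In particular $Y$ traces the polygon $*,v_0,\dots,v_M,*$. On a subinterval $I\subset[0,1]$ it traces $v_0,\dots,v_M$.

*Step 3.* Group the terms of (9) by the types $t_1,\dots,t_h$ of the chain of nodes $k_1,\dots,k_h=k$ that leads from a child of the root to $k$. There are at most $Q$ groups, and all nodes in a group have the same $\beta_k$. Fix a nonempty group with $h\ge1$, and let $S$ be its set of times $\tau_k$.

Take $h$ copies of the system of Step 1 in separate variables. Add the linear conditions that the $i$th copy has type $t_i$, and that its register $\rho_i$ equals the register $\rho_i$ of the last copy. By (5), the solutions are exactly the tuples $(s_{k_1},\dots,s_{k_h})$ given by the chains of the group. Lemma 4.2 provides a function $F$ on $\mathbb Z^{hr}$ that satisfies (4) and has weight at most

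$$K=\exp\big(O(\sqrt{\log\log N})\big).$$

The map $\Pi(u^1,\dots,u^h)=\sum_iU^{h-i}\pi(u^i)$ is injective on the product of the $h$ boxes, since $|\pi|<Z/2$ and $U>Z$. By (8), $S$ is a translate of the image under $\Pi$ of the tuples $(s^*_{k_1},\dots,s^*_{k_h})$. By (6), the hypothesis of Lemma 4.3 on the $H_s$ holds. Hence $\mathbf 1_S$ is within $\eta$ of a function of weight at most $K$. The same is true for the group of the root, since $\mathbf 1_{\{0\}}$ has weight one.

Apply Lemma 4.4 to each group with horizon $\max(2,U^h)$, substitute $U^ht$ for $t$, and add the results. We obtain a sum of sinusoids $y^0$ with $\|y^0-Y\|\le5Q\eta=\varepsilon/4$ on $[0,1]$. It has $O(K^4\log U)$ frequencies and speed $O(KU^D)$.

Using at most two states per frequency, write $y^0(t)=Ce^{A_0t}x_0$ with $A_0$ skew-symmetric. Replace $A_0$ by the Hurwitz matrix $A_0-\gamma\,\mathrm{Id}$, where $\gamma>0$ is so small that the output changes by at most $\varepsilon/4$ on $[0,1]$. The restriction to $I$ is a moveme within Fréchet distance $\varepsilon$ of $w$. By (7) its order satisfies (2). Slowing time by a factor $O(KU^D)$ gives $\|\dot y\|\le1$ and (3). □

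*Proof of Theorem 4.2.* We may again assume that $N$ is large. Apply Lemma 4.1 with $f(k)=a_k$ for $1\le k\le N$ and $f(k)=0$ otherwise. Let $B$ bound the strokes, put $\eta=\varepsilon/(2P(2B+1))$, and define $\pi$ and $Z$ by (6) with $D=1$. Set $\tau_k=Z+\pi(s_k^*)$ and $T=2Z$.

For each letter $a$, add the linear condition that the register holding $f(k)$ equals $a$. Lemmas 4.2 to 4.4 then approximate $\sum_{k:a_k=a}\beta_a(t-\tau_k)$ on $[0,T]$ within $\varepsilon/(2P)$. Add these $P$ approximations and introduce a damping that changes the sum by at most $\varepsilon/2$. The bounds (2) and (3) follow from (7) as before. □

### 4.2 Intermediate results and proof of the lower bound

An *exponential polynomial of order $n$* is a real solution of $\chi(d/dt)f=0$, where $\chi$ is a real monic polynomial of degree $n$. Its *exponents* are the roots of $\chi$, counted with multiplicity. Throughout this subsection $\delta=1/32$.

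**Lemma 4.6.** *Let $f$ have order $n$, with $|f|\le2$ on $[0,2]$. Let $P\ge1$ be an integer. Suppose that $[0,2]$ does not contain $P+1$ nonoverlapping intervals on each of which the end values of $f$ differ by more than $\delta$. Then, with $M=513^nP+1$,*

$$|f(t+s)-f(t)|\le2\delta\qquad\text{for }0<t\le1,\ \ 0\le s\le t/M. \tag{10}$$

In words, a very fast stroke would recur too often. This limits the number of useful digits of a frequency to $O(n+\log P)$.

Call $\rho\ge8n$ *admissible* if no exponent satisfies $\rho/2<|\lambda|<2\rho$. Let $f_\rho$ denote the part of $f$ that belongs to the exponents with $|\lambda|<\rho$.

**Lemma 4.7.** *Let $f$ have order $n$, with $|f|\le2$ on $[0,2]$, and let $\rho$ be admissible. Then on $[0,2]$ we have $|f_\rho'|\le8\cdot25^n\rho$, and $f-f_\rho$ has a primitive bounded by $8\cdot25^n/\rho$.*

This lemma separates slow modes from fast ones, however close the exponents within either family may be.

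The *mark* of a real number $v$ is $+$ if $v>3/4$, $-$ if $v<-3/4$, $0$ if $|v|<1/4$, and blank otherwise.

**Lemma 4.8.** *As $g$ ranges over the exponential polynomials of order $k$, and $t_1,\dots,t_m$ over the arithmetic progressions, the marks of $g(t_1),\dots,g(t_m)$ form at most $(100m^2)^{2k}$ different sequences.*

*Proof of Theorem 4.3.* Let $d_F(w_\sigma,y)\le1/100$, and fix a matching $\varphi,\psi$ with error less than $1/80$. The first component $f$ of $y$ is an exponential polynomial of order $n+1$. Since only the constant $c$ is affected, we rename this order $n$.

*Step 1.* Suppose that the time interval is cut into finitely many consecutive intervals, each carrying a number that is within $3/16$ of $f$ throughout that interval. We claim that the marks of these numbers determine $\sigma$.

Each number is within $1/5$ of all the matched values of $w_\sigma$. The marks $+$, $0$ and $-$ therefore imply $w_\sigma>1/2$, $|w_\sigma|<1/2$ and $w_\sigma<-1/2$, respectively, and they do occur where $w_\sigma$ equals $1$, $0$ and $-1$. Deleting blanks and merging repeated marks leaves $0,\sigma_1,0,\dots,\sigma_N,0$, which proves the claim.

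Under the hypotheses of (ii), use $\lceil8T\rceil$ equal intervals and the values of $f$ at their left ends. Lemma 4.8 then gives (ii).

*Step 2.* For (i), rescale the time interval to $[0,2]$. We have $|f|\le2$. On an interval where the end values of $f$ differ by more than $\delta$, the matched values of $w_\sigma$ differ by more than $1/32-2/80=1/160$. Since $w_\sigma$ has length $2N$, Lemma 4.6 applies with $P=320N$. Put

$$H=512\cdot25^nM,\qquad\text{so that}\quad\log H=O(n+\log N).$$

For every $j\ge1$ there is an admissible radius $\rho_j\in[H^j,H^{j+1}]$. Indeed, the $n+1$ radii $2\cdot4^iH^j$, $0\le i\le n$, lie in this interval and have disjoint annuli, and there are only $n$ exponents.

Cover $(0,1]$ by the windows $W_s=[H^{-s-1},H^{-s}]$, $s\ge0$. For $s\le2$ put $n_s=n$ and $g_s=f$. For $s\ge3$ let $n_s$ be the number of exponents with $H^{s-2}\le|\lambda|\le H^{s+3}$. Each exponent is counted for at most six values of $s\ge3$, so

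$$\sum_sn_s\le9n. \tag{11}$$

Put $h_s=H^{-s-1}/M$, and let $\mathcal A_sg(t)$ be the mean of $g$ over $[t,t+h_s]$. For $s\ge3$ define

$$g_s=\mathcal A_s\big(f_{\rho_{s+2}}-f_{\rho_{s-2}}\big)+f_{\rho_{s-2}}(0).$$

This is an exponential polynomial of order $n_s+1$. On $W_s$, (10) and Lemma 4.7 give

$$|f-\mathcal A_sf|\le2\delta,\qquad |\mathcal A_s(f-f_{\rho_{s+2}})|\le\frac{16\cdot25^n}{H^{s+2}h_s}=\delta,$$

$$|\mathcal A_sf_{\rho_{s-2}}-f_{\rho_{s-2}}(0)|\le8\cdot25^nH^{s-1}\cdot2H^{-s}\le\delta.$$

Hence $|f-g_s|\le4\delta$ on $W_s$, for every $s\ge0$.

*Step 3.* If $n_s=0$, then $g_s$ is the constant $f_{\rho_{s-2}}(0)$, and $f_{\rho_{s-1}}=f_{\rho_{s-2}}$. The constant is therefore the same along a maximal run of windows with $n_s=0$. We treat such a run as one interval carrying that constant. The last run is infinite, and by continuity we may include $t=0$ in it.

If $n_s>0$, cut $W_s$ into $(H-1)M\le H^2$ intervals of length $h_s$, and give each the value of $g_s$ at its left end. By (10), this value is within $6\delta=3/16$ of $f$ on the interval. By Lemma 4.8 there are at most $H^{O(n_s)}$ possibilities for the marks in this window.

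By (11) there are at most $9n$ windows with $n_s>0$, and hence at most $9n$ runs. There are at most $(n+2)^{18n}$ ordered lists of their values $n_s$, with a zero for each run, and each run has four possible marks. Using (11) again, the number of possible mark sequences on $[0,1]$ is at most

$$(n+2)^{18n}\,4^{9n}\,H^{O(n)}=\exp\big(O(n(n+\log N))\big).$$

The function $f(2-t)$ satisfies the same hypotheses, so the same bound holds on $[1,2]$. Step 1 now gives (i). Finally, the bound in (i) is at most $2^{N/2}$ when $n\le c'\sqrt N$ and $c'$ is small enough. □

**Remark 4.1.** The proof of Theorem 4.3 does not use stability. The lower bounds therefore hold for every real matrix $A$.

**Remark 4.2.** By Theorem 4.3(ii), reproducing most binary words at speed at most one requires $n\log(T+2)\ge c''N$ for an absolute constant $c''>0$. A duration polynomial in $N$ thus forces an order of at least a constant times $N/\log N$. An order as in (2) forces $\log T\ge\sqrt N/(\log N)^{o(1)}$.

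**Remark 4.3.** After equal frequencies are merged, and a single state is used for the frequency zero, the systems we construct have distinct nonzero eigenvalues, all of them excited. Their states satisfy Assumption 2.1 of (Del Vecchio *et al.*, 2003), and so they are not segmentable, by Proposition 2.1 of that paper. Yet in Theorem 4.2 the pen performs $N$ prescribed letters separated by pauses, to within $\varepsilon$. At finite accuracy, pauses alone therefore do not certify that the underlying dynamics has switched.

## 5 Conclusions

On a bounded canvas, at any fixed accuracy of $1/100$ or finer and with timing ignored, the order that one moveme needs to draw every curve of length $N$ lies between $c'\sqrt N$ and $\sqrt N(\log N)^{o(1)}$. The results concern what the model class can express. The constants are very large and the durations are exponential in roughly $\sqrt N$, so the construction is not a model of human drawing. It shows that a finite accuracy distinction between a word and a single moveme of growing order has to take timing or the spectrum into account.

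We have not removed the factor $\exp(c\sqrt{\log\log N})$, which comes from the $O(\log\log N)$ selection conditions in Lemma 4.1. It would also be interesting to find the best dependence on $\varepsilon$, and to decide whether the trade-off in Remark 4.2 is nearly attained for intermediate durations.

## 6 Appendix

**Proof of Lemma 4.1**

Put $m=\lceil\sqrt N\rceil$. Let $\ell$ be the largest integer with $\ell(2\Delta+1)^{L\ell}\le m$, and let $R$ be the least power of two with $mR\ell>N$. For large $N$, $\ell$ is of order $\log N$, and

$$2\le R\le m,\qquad R=O(\sqrt N/\log N),\qquad mR\ell\le2N.$$

We first show how to look up a table $g:\{0,\dots,mR-1\}\to\mathbb Z$, arranged in $m$ rows and $R$ columns. Use labels $\mu\in\{1,\dots,m\}$ and $\mu'\in\{1,\dots,R\}$, an address register $a$, and a tuple $z^0$ of $R$ registers. Impose the linear conditions

$$a=(\mu-1)R+\mu'-1,\qquad z^0=\text{row }\mu\text{ of the table}.$$

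Let $R_i=\max(1,\,2R\cdot2^{-2^i})$, so that $R_0=R$. Let $q=O(\log\log N)$ be the first index with $R_q=1$. For $i<q$ put $J_i=R_i/R_{i+1}$. Then $J_i\le2^{2^i}$, and so $J_iR_i\le2R$.

Cut the columns into consecutive blocks of length $R_i$. The tuple $z^i$ will hold the block of row $\mu$ that contains column $\mu'$. This block consists of $J_i$ sub-blocks of length $R_{i+1}$, and the index $\kappa_i(\mu')$ of the one containing column $\mu'$ depends only on $\mu'$. Introduce tuples $X^i_1,\dots,X^i_{J_i}$ of length $R_i$, subject to the selection condition for $z^i$ and $\kappa_i$. Add the linear condition

$$z^{i+1}=\sum_{j=1}^{J_i}\big(\text{sub-block }j\text{ of }X^i_j\big).$$

For each pair $(\mu,\mu')$ these conditions have exactly one solution, and in it $z^q=g(a)$. They use $O(qR)$ registers, each of which holds the address, a table entry or zero.

Now use $L+1$ such look-ups, sharing $\mu$, $\mu'$ and $a$. The first $L$ tables hold the components of $f(\ell a)$. The last holds the serial number $\omega(a)\le(2\Delta+1)^{L\ell}$ of the list of increments

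$$f(\ell a+j+1)-f(\ell a+j),\qquad 0\le j<\ell.$$

Introduce a third label that ranges over the pairs $(\omega,j)$ with $0\le j<\ell$. There are at most $m$ such pairs. Impose three more linear conditions:

- the last look-up returns $\omega$;
- a new register $k$ equals $\ell a+j$;
- $L$ new registers equal the output of the first $L$ look-ups plus the sum of the first $j$ increments of list number $\omega$.

There is exactly one solution for each $k$ with $0\le k<N'=mR\ell$, and in it the $L$ new registers hold $f(k)$. The bounds on the registers follow from $\|f(k)\|\le\Delta(k+1)$. □

**Proof of Lemma 4.2**

For one selection condition, let $P$ be the probability that

$$\sum_j\xi_jX_j=\xi_{\kappa(\mu_s)}z$$

when $\xi$ is uniform in $\{0,1\}^J$. If the condition holds, then $P=1$. Otherwise the difference of the two sides is a random subset sum of vectors that are not all zero, and so $P\le1/2$. For fixed $\xi$, the indicator of the equation is

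$$\xi_{\kappa(\mu_s)}\,\mathbf 1\Big[\sum_j\xi_jX_j=z\Big]+\big(1-\xi_{\kappa(\mu_s)}\big)\,\mathbf 1\Big[\sum_j\xi_jX_j=0\Big].$$

Hence $P$ has weight at most $2$.

Let $\bar P$ be the mean of the $q$ functions $P$, and put $\gamma=1-1/(2q)$. Then $\bar P=1$ if all the selection conditions hold, and $0\le\bar P\le\gamma$ otherwise. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt q\log_2(2/\eta)\rceil$. Since $1/\gamma\ge1+1/(2q)$,

$$\mathcal T_k(1/\gamma)\ge\tfrac12\big(1+q^{-1/2}\big)^k\ge\tfrac12\,2^{k/\sqrt q}\ge1/\eta.$$

Let $F_0$ be $\mathcal T_k(\bar P/\gamma)/\mathcal T_k(1/\gamma)$ multiplied by the indicator of the linear condition. Then $F_0=1$ on $\Sigma$ and $|F_0|\le\eta$ elsewhere. The function $\bar P/\gamma$ has weight at most $4$, so the recurrence $\mathcal T_{i+1}(v)=2v\mathcal T_i(v)-\mathcal T_{i-1}(v)$ shows that $F_0$ has weight at most $K_0=9^k$.

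It remains to replace the labels by integers. Put $\zeta=\eta/K_0\le1/2$. For a function $a$ on $\{1,\dots,m\}$ with $|a|\le1$, define for $v\in\mathbb Z$

$$g_a(v)=\zeta^{-1}\,\mathbf 1[v\equiv1 \bmod 3]\int_0^1e(v\theta)\prod_{\mu=1}^m\Big(1+2\zeta\operatorname{Re}\big(a(\mu)e(-4^\mu\theta)\big)\Big)d\theta.$$

The product is a probability density, and the indicator of a residue class has weight at most one. Thus $g_a$ has weight at most $1/\zeta$.

The sums of distinct powers $4^\mu$ with signs are all different. On expanding the product, the integral equals $\zeta a(\mu)$ at $v=4^\mu$, and it is at most $\zeta^2$ in modulus unless $v=0$ or $v=\pm4^\mu$. The congruence removes $0$ and $-4^\mu$. Therefore $g_a(4^\mu)=a(\mu)$, and $|g_a|\le\zeta$ at all other integers.

In the representation of $F_0$ by atoms, replace each factor $a_s(\mu_s)$ by $g_{a_s}(v_s)$. The resulting function $F$ agrees with $F_0$ when every $v_s$ encodes a value of its label. Otherwise $|F|\le K_0\zeta=\eta$. Its weight is at most $K_0\zeta^{-p}$, which has the required form. □

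**Proof of Lemma 4.3**

Let $\psi(u)=\prod_s\max(0,1-|u_s|/H_s)$. This function is supported on the box and lies in $[1-\eta,1]$ on $\Sigma^*$. Define

$$G(\tau)=\sum_{\Pi(u)=\tau}\psi(u)F(u).$$

By injectivity at most one term is nonzero, so $|G-\mathbf 1_{\Pi(\Sigma^*)}|\le\eta$.

By linearity it suffices to bound the weight of $G$ when $F(u)=e(\theta\cdot u)$. In that case

$$\sum_\tau G(\tau)e(-\omega\tau)=\sum_u\psi(u)\,e\big(\theta\cdot u-\omega\Pi(u)\big)$$

is a product of Fejér kernels and is therefore nonnegative. Its integral over $0\le\omega\le1$ is $G(0)=1$. By Fourier inversion $G(\tau)$ is an average of the atoms $e(\omega\tau)$, so $G$ has weight at most one. □

**Proof of Lemma 4.4**

Draw $m$ independent atoms $\alpha_je(\theta_j\tau)$ from the representation of $G$, and put

$$G_1(\tau)=\frac Km\sum_j\alpha_je(\theta_j\tau).$$

Hoeffding's inequality, applied to the real and imaginary parts, gives

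$$\Pr\big(|G_1(\tau)-G(\tau)|>\eta\big)\le4\exp\big(-m\eta^2/(4K^2)\big).$$

For some $m=O(K^2\log T)$ we can therefore fix the atoms so that $|G_1-\mathbf 1_S|\le2\eta$ on $\{0,\dots,T-1\}$. The translates of $\beta$ do not overlap, so $\sum_\tau G_1(\tau)\beta(t-\tau)$ is within $2B\eta$ of the required signal on $[0,T]$.

Let $b_j$ be the extension with period one of $e(-\theta_js)\beta(s)$, $0\le s\le1$. Then

$$\sum_\tau G_1(\tau)\beta(t-\tau)=\frac Km\sum_j\alpha_j\,e(\theta_jt)\,b_j(t).$$

The $b_j$ are uniformly bounded and uniformly Lipschitz, because $\beta(0)=\beta(1)=0$. Their Fejér means of degree $J$ obey the same two bounds and approximate them within $O(J^{-1/2})$. Choose $J=O(K^2)$ so that this error is at most $\eta/K$. Substituting the Fejér means and taking the real part gives $y$, with at most $m(2J+1)$ frequencies and with the stated bounds. □

**Proof of Lemma 4.5**

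Put $p_0=v_0$ and $p_1=v_1$. Given $p_j\ne v_0$, let $p_{j+1}$ be the term that follows the last visit to $p_j$. Stop on reaching $v_0$. The corners are distinct, since none is visited after it has been left for the last time. The portion between the arrival at $p_j$ and the last visit to $p_j$ splits, at its returns to $p_j$, into excursions with base $p_j$.

All descendants of an excursion avoid its base. The bases along a branch of the tree are therefore distinct, and the depth is less than $D$. Each step belongs to exactly one skeleton and each skeleton has a step, so there are at most $m$ nodes. □

**Proof of Lemma 4.6**

Let $0<s\le t/M$ and $J=[t-(M-1)s,\,t+s]$. Consider on $J$ the $M$ translates $f(\cdot+ks)$, $0\le k<M$. Their arguments stay in $[0,2]$. They therefore lie in the ball of radius $2$, for the supremum norm on $J$, of the $n$-dimensional space of real solutions of $\chi(d/dt)g=0$.

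By the usual volume estimate this ball is covered by $(1+16/\delta)^n=513^n$ balls of radius $\delta/4$. One of them contains $P+1$ translates, with indices $k_0<\dots<k_P$. Evaluating at $t-k_0s$ and at $t+s-k_0s$, and writing $t_i=t+(k_i-k_0)s$, we get

$$|f(t_i)-f(t)|\le\delta/2,\qquad|f(t_i+s)-f(t+s)|\le\delta/2.$$

If (10) failed, the end values of $f$ would differ by more than $\delta$ on each of the $P+1$ nonoverlapping intervals $[t_i,t_i+s]$, contrary to the hypothesis. □

**Proof of Lemma 4.7**

Let $F_t(z)$ be the Laplace transform of $f(t+\cdot)$, continued as a rational function. It has denominator $\chi$ and a numerator of degree less than $n$. Put

$$\Phi=\max\{|F_t(z)|:\ 0\le t\le2,\ |z|=\rho\}.$$

We first show that the maximum of $|F_t|$ on the circle $|z|=\rho$ is at most $25^n$ times its maximum on any arc of angle $2\pi/3$. By admissibility, $|\chi|$ varies on the circle by a factor of at most $3^n$. Interpolate the numerator at $n$ points $z_j$ of the arc with angular spacing $2\pi/(3n)$. Since $|z_j-z_k|\ge4\rho|j-k|/(3n)$, the moduli of the Lagrange polynomials on the circle sum to at most

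$$\Big(\frac{3n}{2}\Big)^{n-1}\sum_{k=0}^{n-1}\frac1{k!\,(n-1-k)!}=\frac{(3n)^{n-1}}{(n-1)!}\le(3e)^n.$$

The assertion follows because $9e<25$.

Next we use the identities

$$F_t(z)=\int_0^1f(t+v)e^{-zv}dv+e^{-z}F_{t+1}(z),$$

$$F_t(z)=-\int_0^1f(t-v)e^{zv}dv+e^{z}F_{t-1}(z).$$

For $t\le1$ apply the first on the arc $\operatorname{Re}z\ge\rho/2$. For $t\ge1$ apply the second on the arc $\operatorname{Re}z\le-\rho/2$. Together they give

$$\Phi\le25^n\big(4/\rho+e^{-\rho/2}\Phi\big).$$

Since $\rho\ge8n$, we have $25^ne^{-\rho/2}<1/2$, and so $\Phi\le8\cdot25^n/\rho$.

By residues, $f_\rho(t)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}F_t(z)\,dz$. Also $\partial_tF_t=zF_t-f(t)$. Therefore

$$f_\rho'(t)=\frac1{2\pi\mathrm i}\oint zF_t(z)\,dz,\qquad f(t)-f_\rho(t)=-\frac d{dt}\,\frac1{2\pi\mathrm i}\oint\frac{F_t(z)}z\,dz.$$

The first expression is bounded by $\rho^2\Phi$, and the primitive displayed in the second is bounded by $\Phi$. □

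**Proof of Lemma 4.8**

We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). If $P\ge V$, then $P$ real polynomials of degree at most $\Delta$ in $V$ variables realize at most $(8e\Delta P/V)^V$ sign vectors in $\{-,0,+\}^P$.

The samples $g(t_j)$ satisfy a real monic linear recurrence of order $k$. Each is thus a polynomial of degree at most $m$ in $2k$ variables, namely the initial values and the coefficients of the recurrence. The marks are determined by the signs of the $4m$ polynomials $g(t_j)\pm1/4$ and $g(t_j)\pm3/4$. If $4m\ge2k$, Warren's theorem gives at most $(32em^2)^{2k}\le(100m^2)^{2k}$ sequences. Otherwise the trivial bound $4^m$ suffices. □
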